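# The Exact Marginal Value of Momentum for Small Learning Rate Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

At a small learning rate, SGD trains in the same way with and without momentum. Large models, however, are trained with Adam, Lion or Muon, whose updates are nonlinear in the gradient. This paper determines what momentum contributes to an arbitrary optimizer with fading memory, when the gradient noise is smooth and symmetric. Over both short and long horizons, the optimizer follows a stochastic differential equation with three coefficients: a preconditioner, a diffusion matrix, and a drift driven by changes in the noise covariance. We characterize, up to closure, all coefficients that can occur. The only constraint is a Cramér–Rao inequality, and the coefficients attainable without momentum are exactly those with no such drift. The drift can implement any smooth regularizer of the noise covariance, and it is nonzero for Adam and Signum at every positive momentum. For Muon with one-sided Gaussian noise, we also prove that momentum multiplies the effective noise variance by $(1-\beta)/(1+\beta)$, down to a floor that exceeds the Cramér–Rao limit by at most a logarithmic factor.

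## 1 Introduction

Most optimizers in deep learning keep a running average of stochastic gradients and move along a function of it:
$$m_{k+1}=\beta m_k+(1-\beta)g_k,\qquad x_{k+1}=x_k-\eta\,\varphi(m_{k+1}).$$
The identity map gives SGD with momentum (SGDM). The sign gives Signum (Bernstein et al., 2018), and the polar factor of a matrix gives Muon (Jordan et al., 2024). Adam (Kingma and Ba, 2015) and Lion (Chen et al., 2023) are built from the same average.

Averaging multiplies the variance of the gradient noise by
$$\nu=\frac{1-\beta}{1+\beta}.$$
Wang et al. (2024) showed that for SGD this is worth nothing at small learning rates. Correlations between successive updates cancel the gain, so SGDM and SGD agree over $O(1/\eta)$ steps and share their implicit bias over $O(1/\eta^2)$ steps. Their argument adds up the future contributions of each gradient, which requires $\varphi$ to be linear.

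Nonlinear updates have been studied one family at a time, with differing conclusions. Momentum drops out of the known long-horizon limits of Adam, in which the second-moment memory grows as $\eta\to0$ (Li et al., 2025; Zhang et al., 2026). It does appear in finite-step corrections for Adam (Cattaneo and Shigida, 2026), and it lowers the noise that orthogonalization adds in Muon (Xie, 2026). These results leave a general question open:

> *Among all optimizers, what can be done with momentum that cannot be done without it?*

**Main Contributions.** We answer this question in the two regimes of Wang et al. (2024). An optimizer is any odd function of the gradient history that forgets old gradients geometrically. It may be discontinuous. It is *momentum-free* if it ignores the sign of each past gradient, as RMSProp does.

**Regime I.** For $O(1/\eta)$ steps with large noise, every optimizer is a weak approximation of
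$$dX=\big(-A\nabla\mathcal L+b\big)\,dt+D^{1/2}\,dW$$
(Theorem 3.2). The preconditioner $A$ and the diffusion $D$ are functions of the noise covariance $\Sigma(X)$. The drift $b$ is linear in the derivative of $\Sigma$.

**Regime II.** For $O(1/\eta^2)$ steps near a manifold of minimizers, the same coefficients determine the motion along the manifold (Theorem 4.2). This covers Adam, Lion, Signum and Muon with their decay parameters held fixed.

Our main result, Theorem 5.1, classifies these limits. **Momentum-free optimizers already approximate every attainable pair $(A,D)$, but they always have $b=0$. With momentum, the linear map that defines $b$ is arbitrary.** Thus the conclusion of Wang et al. extends to all optimizers when the noise covariance is constant: a momentum-free method can do the same job. When the covariance varies, momentum can add any regularizer $\mathcal R(\Sigma(x))$ to the loss without extra gradient evaluations.

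We then apply the theory to optimizers in use. Momentum gives Adam and Signum a drift toward low noise (Proposition 5.3). In Muon, which keeps no second-moment estimate, it also reduces the effective noise by the full factor $\nu$, up to an additive logarithm (Theorem 5.4).

The limit theorems use the classical perturbed test function method (Kushner, 1984). The classification and the bound for Muon need separate arguments. Appendix A discusses earlier work further.

## 2 Preliminaries

We use a gradient oracle with a scale parameter, following Malladi et al. (2022).

**Assumption 2.1 (Gradient oracle).** At $x\in\mathbb R^d$ the oracle returns $g=\nabla\mathcal L(x)+\sigma\Sigma(x)^{1/2}z$, with $\sigma\ge1$ and a fresh sample $z$.

1. The vector $z$ has identity covariance, finite moments of all orders, and density $e^{-V}$. The function $V$ is smooth, even and bounded below, and its derivatives have polynomial growth.
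2. The maps $\nabla\mathcal L$ and $\Sigma$ are smooth and bounded, with bounded derivatives. Moreover, $\Sigma(x)\in\mathcal S:=\{\Sigma:c_0I\preceq\Sigma\preceq c_1I\}$ for constants $0<c_0<c_1$.

For $\vartheta=(\mu,\Sigma)$ with $\Sigma\succ0$, let $q_\vartheta$ be the density of $\mu+\Sigma^{1/2}z$. At $\mu=0$, define the scores and the Fisher information
$$\ell=\nabla_\mu\log q_\vartheta,\qquad \zeta[\Delta]=\partial_\Sigma\log q_\vartheta[\Delta],\qquad J(\Sigma)=\mathbb E\,\ell\ell^\top\succ0,$$
where $\Delta$ is a symmetric matrix. The function $\ell$ is odd and $\zeta[\Delta]$ is even. For Gaussian noise, $J=\Sigma^{-1}$.

A *history* is a finitely supported sequence $h=(h^0,h^1,\dots)$ in $\mathbb R^d$, with the newest entry first. We write $(\xi,h)$ for $h$ with $\xi$ placed in front.

**Definition 2.2 (Optimizer).** An optimizer is a measurable map $U$ from histories to $\mathbb R^d$ with $U(-h)=-U(h)$ and the following property. For every compact set of parameters $\vartheta$, there are $C,p\ge1$ and $\rho\in(0,1)$ such that, with $\langle h\rangle=(1+\sum_j\rho^j|h^j|)^p$,
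$$|U(h)|\le C\langle h\rangle,\qquad \big\|U(\xi_w,\dots,\xi_1,h)-U(\xi_w,\dots,\xi_1,0)\big\|_{L^2}\le C\rho^w\langle h\rangle \tag{1}$$
for all $h$, all $w\ge0$, and i.i.d. $\xi_i\sim q_\vartheta$. Its iterates are
$$h_0=0,\qquad h_{k+1}=(g_k/\sigma,\,h_k),\qquad x_{k+1}=x_k-\eta\sigma\,U(h_{k+1}).\tag{2}$$

For linear $U$, the factor $\sigma$ cancels and the step size is $\eta$. For scale-invariant $U$, the step size is $\eta\sigma$. Taking $\sigma=\eta^{-1/2}$ therefore gives the linear scaling rule for SGD and the square-root scaling rule for Adam-type methods.

**Definition 2.3 (Momentum-free).** An optimizer is momentum-free if $U(h)$ is unchanged when any one of $h^1,h^2,\dots$ is replaced by its negative.

Such an optimizer may store squares and outer products of past gradients.

**Proposition 2.4.** The following are optimizers.

1. SGDM: $U=m:=(1-\beta)\sum_j\beta^jh^j$, for $\beta\in[0,1)$.
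2. Adam without bias correction: $U=m/(\sqrt v+\epsilon_0)$ entrywise, where $v=(1-\beta_2)\sum_j\beta_2^j(h^j)^2$, $\beta_2\in[0,1)$ and $\epsilon_0>0$.
3. $U=\nabla\mathcal N(\sum_ja_jh^j)$, where $\mathcal N$ is a norm, $\nabla\mathcal N$ is its shortest subgradient, and the weights $a_j\ge0$ decay geometrically with $a_0>0$.

The third case includes Signum and Lion ($\ell_1$ norm), normalized SGDM (Euclidean norm), and Muon (nuclear norm).

## 3 Weak Approximation of Any Optimizer in $O(1/\eta)$ Steps

### 3.1 A Warm-Up Example: Momentum Senses the Noise Level

Run Signum in one dimension on a constant loss, with Gaussian noise of standard deviation $s$. Suppose a step takes the iterate to a place where the standard deviation is $s'$. The correlation between this update and the update $j$ steps later is
$$\frac2\pi\arcsin\frac{\beta^js}{\sqrt{\beta^{2j}s^2+(1-\beta^{2j})s'^2}}.\tag{3}$$
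This decreases in $s'$, because larger noise overwrites the buffer sooner. Runs toward noisy regions end early, while runs toward quiet regions last longer. We should therefore expect a net drift toward low noise.

The effect needs both momentum and nonlinearity. For $\beta=0$ there are no runs. For SGDM, the expected buffer after $j$ steps is $\beta^j$ times its present value, whatever $s'$ is.

### 3.2 Main Result on Weak Approximation

**Definition 3.1 (Coefficients).** Feed $U$ an i.i.d. sequence $\xi_k\sim q_{(0,\Sigma)}$, $k\in\mathbb Z$. Let $U_k$ be the $L^2$ limit of $U(\xi_k,\dots,\xi_{k-w},0)$ as $w\to\infty$, and let $\ell_k,\zeta_k$ be the scores at $\xi_k$. Set
$$A(\Sigma)=\sum_{j\ge0}\mathbb E\,U_j\ell_0^\top,\qquad D(\Sigma)=\sum_{j\in\mathbb Z}\mathbb E\,U_jU_0^\top,\qquad K(\Sigma)[\Delta]=\sum_{j\ge1}\sum_{i=1}^j\mathbb E\big[\zeta_i[\Delta]\,U_jU_0^\top\big].$$
For a given problem, the *noise drift* is
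$$b(x)=\sum_{l=1}^dK(\Sigma(x))[\partial_l\Sigma(x)]\,e_l.$$

Appendix B shows that the series converge and are smooth in $\Sigma$. The $j$-th term of $K[\Delta]$ is the derivative of $\mathbb E\,U_jU_0^\top$ when the covariance of the inputs after time $0$ moves in direction $\Delta$. It generalizes the derivative of (3) in $s'$.

**Theorem 3.2 (Weak approximation).** Under Assumption 2.1, run any optimizer with $\eta\le1$ and $\sigma=\eta^{-1/2}$. Let $X_0=x_0$ and
$$dX_t=\big(-A\nabla\mathcal L+b\big)(X_t)\,dt+D^{1/2}(X_t)\,dW_t,\tag{4}$$
with $A$ and $D$ evaluated at $\Sigma(X_t)$. For every $T>0$ and $f\in C_b^\infty(\mathbb R^d)$, there is a constant $C$ independent of $\eta$ such that
$$\max_{k\le T/\eta}\big|\mathbb Ef(x_k)-\mathbb Ef(X_{k\eta})\big|\le C\sqrt\eta.$$

SGDM has $(A,K,D)=(I,0,\Sigma)$ for every $\beta$, in agreement with Wang et al. (2024).

When $A$ is invertible, (4) describes preconditioned SGD with an added drift $b$ and with gradient noise covariance
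$$\Sigma_{\rm eff}=A^{-1}DA^{-\top}.$$
This *effective noise* does not change when $U$ is multiplied by a constant. Doubling it has the same effect on the diffusion term as halving the batch size of preconditioned SGD.

## 4 The Limit of Any Optimizer in $O(1/\eta^2)$ Steps

### 4.1 Preliminaries on the manifold of minimizers

We now take $\sigma=1$ and use the framework of Katzenberger (1991) and Li et al. (2022).

**Assumption 4.1.** The set $\Gamma$ is a compact, connected, smooth submanifold of codimension $M$, without boundary. At each of its points, $\mathcal L$ has a local minimum, $\operatorname{rank}\nabla^2\mathcal L=M$, and $A+A^\top\succ0$.

The last condition says that the optimizer descends on average near $\Gamma$. It holds for every optimizer in Proposition 2.4 (Appendix B.3).

Let $F(x)$ be the stationary mean of $U$ when all gradients are sampled at $x$. Let $\Phi(x)$ be the limit of the flow $\dot x=-F(x)$ started at $x$. Appendix D shows that $\Phi$ is a smooth map from a neighborhood of $\Gamma$ onto $\Gamma$. On $\Gamma$, its first two derivatives equal those of the limit map of $\dot x=-A\nabla\mathcal L$.

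### 4.2 Analysis via the slow SDE

**Theorem 4.2 (Slow SDE).** Under Assumptions 2.1 and 4.1, there is a neighborhood $O_\Gamma$ of $\Gamma$ with the following property. For $x_0\in O_\Gamma$ and $t>0$, the iterate $x_{\lfloor t/\eta^2\rfloor}$ converges in distribution to $X_t$ as $\eta\to0$, where $X_0=\Phi(x_0)$ and
$$dX_t=\partial\Phi(X_t)\big(b\,dt+D^{1/2}dW_t\big)+\tfrac12\partial^2\Phi(X_t)[D]\,dt.\tag{5}$$

Hence both (4) and (5) depend on the optimizer only through $(A,K,D)$.

## 5 The Value of Momentum

### 5.1 All limits, with and without momentum

Regard $(A,K,D)$ as a triple of continuous functions on $\mathcal S$, with the uniform norm. At each $\Sigma$, $A$ is a matrix, $D$ is a symmetric matrix, and $K$ is a linear map from symmetric matrices to matrices.

**Theorem 5.1 (Classification).** Fix a law of $z$ as in Assumption 2.1.

1. The closure of the set of triples of all optimizers is
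$$\{(A,K,D):\ D\succeq AJ^{-1}A^\top\text{ on }\mathcal S\}.$$
2. The closure of the set of triples of momentum-free optimizers is
$$\{(A,K,D):\ D\succeq AJ^{-1}A^\top\text{ on }\mathcal S,\ \ K=0\}.$$

For Gaussian noise and invertible $A$, the inequality reads $\Sigma_{\rm eff}\succeq\Sigma$. No nonlinearity and no number of buffers can bring the effective noise below that of plain SGD.

Say that limits $X^{(n)}$ of the form (4) converge to $X$ if $\sup_{t\le T}|\mathbb Ef(X^{(n)}_t)-\mathbb Ef(X_t)|\to0$ for all $T$ and all $f\in C_b^\infty$.

**Corollary 5.2.**

1. For every optimizer, there is a sequence of momentum-free optimizers whose limits converge to its limit on every problem with constant $\Sigma$.
2. For every smooth function $\mathcal R$ of the covariance, there is a sequence of optimizers whose limits converge, on every problem, to
$$dX_t=-\nabla(\mathcal L+\mathcal R\circ\Sigma)(X_t)\,dt+\Sigma^{1/2}(X_t)\,dW_t.$$

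The second limit is that of SGD on an explicitly regularized loss. For Gaussian noise, the optimizers take the form
$$U_k=\xi_k-\big\langle\nabla\mathcal R(\hat\Sigma_k),\ \xi_k\xi_k^\top-\hat\Sigma_k\big\rangle\,\hat\Sigma_k^{-1}p_k.$$
Here $\xi_k=g_k/\sigma$, the momentum $p_k$ averages recent inputs, and $\hat\Sigma_k$ estimates the covariance over a much longer window.

By contrast, on a constant loss the limit of a momentum-free optimizer is a martingale. It cannot lower the expectation of any convex function.

### 5.2 Momentum changes the implicit bias of Adam and Signum

**Proposition 5.3.** Let $z$ be Gaussian and $\beta\in(0,1)$.

1. For Adam, $b_i=-\sum_l\gamma_{il}(\Sigma)\,\partial_l\Sigma_{ii}$, with $\gamma_{ii}>0$. If $\Sigma$ is diagonal, then $\gamma_{il}=0$ for $l\ne i$.
2. For Signum with $\Sigma(x)=\operatorname{diag}(s_i(x)^2)$,
$$A=\sqrt{\tfrac{2}{\pi\nu}}\operatorname{diag}(s_i^{-1}),\qquad D=D_\beta I,\qquad b_i=-\gamma_\beta\,\partial_i\log s_i,$$
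where $D_\beta=1+\frac4\pi\sum_{j\ge1}\arcsin\beta^j$ and $\gamma_\beta=\frac2\pi\sum_{j\ge1}\beta^j\sqrt{1-\beta^{2j}}$.

Both optimizers have $K=0$ at $\beta=0$, so retuning their learning rate cannot reproduce the effect of momentum.

For example, let $\Sigma=s(x)^2I$ and measure time in units of $1/D_\beta$. Signum's slow SDE is then that of signSGD plus the term $-(\gamma_\beta/D_\beta)\nabla_\Gamma\log s\,dt$, where $\nabla_\Gamma$ is the gradient along $\Gamma$. The coefficient tends to $1/(4\ln2)$ as $\beta\to1$.

### 5.3 Momentum reduces the effective noise of Muon

Theorem 5.1 lets a momentum-free optimizer estimate the covariance. Muon has no such estimate and obtains its preconditioner from the nonlinearity, which creates extra noise. The next theorem determines how much of this noise momentum removes.

Let the parameter be an $n\times N$ matrix with $n\le N$. Let the noise be $SZ$, where $Z$ has independent standard Gaussian entries and $S\succ0$ is arbitrary. By a rotation, take $S=\operatorname{diag}(s_1,\dots,s_n)$.

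**Theorem 5.4 (Noise reduction in Muon).** Let $U$ be the polar factor of $m$. Then $\Sigma_{\rm eff}$ acts on row $i$ as a scalar $I_i(\beta)s_i^2$. There is a universal constant $C$ such that, for all $n\le N$, $S$, $i$ and $\beta\in[0,1)$,
$$\frac{1-\beta}{1+\beta}\,I_i(0)\ \le\ I_i(\beta)\ \le\ \frac{1-\beta}{1+\beta}\,I_i(0)+C\big(1+\log I_i(0)\big).$$
Moreover, $1\le I_i(0)\le CN/(N-n+1)$. If $n=N$ and $s_i/\min_{l\ne i}s_l\to0$, then $I_i(0)\to\pi n/2$.

For square layers, a memory of $n$ steps thus brings every row within a factor $O(\log n)$ of the Cramér–Rao limit, uniformly in $S$. For a row with much smaller noise than the others, a memory of order $n/\log n$ is necessary to reach that level.

## 6 Conclusions

At small learning rates, the capability that momentum adds to the class of all optimizers is a drift driven by changes in the noise covariance. SGD does not use this capability, while Adam and Signum do. Within Muon, momentum also removes noise created by orthogonalization.

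The results assume smooth, symmetric, nondegenerate noise and a memory length that stays fixed as $\eta\to0$. They do not address acceleration at large learning rates. We leave open whether Theorem 5.4 extends to two-sided Kronecker covariances, and whether its logarithm is necessary.

## A Related Works

**Diffusion limits of optimizers.** Malladi et al. (2022) and Compagnoni et al. (2025) derive SDEs for particular adaptive methods. Jagannath et al. (2025) treat SGDM and scalar adaptive step sizes in high dimension. Li et al. (2025) and Zhang et al. (2026) obtain slow SDEs for Adam with $1-\beta_2\asymp\eta^\alpha$, for $\alpha=2$ and $1\le\alpha<2$ respectively. They allow degenerate noise, which we do not. Theorem 4.2 treats fixed $\beta_2$, where momentum survives in the limit.

**Averaging and information bounds.** Drifts given by the derivative of a Poisson corrector are standard in diffusion approximation (Kushner, 1984; Pardoux and Veretennikov, 2003). Our corrector is a nonlinear version of the coupled trajectory of Wang et al. (2024). Polyak and Tsypkin (1980) identified the Fisher information limit for memoryless transformations of the gradient. Correlating recent motion with a sensed change, as our construction does, is the principle behind bacterial chemotaxis (de Gennes, 2004) and extremum-seeking control.

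**Momentum in Muon.** Li et al. (2026) view momentum as a spectral filter. Closest to Theorem 5.4, Xie (2026) shows that momentum lowers, without eliminating, the long-run covariance penalty of orthogonalization, because its nonlinear components decorrelate faster. Formula (11) below expresses that mechanism. Paquette et al. (2026) derive Muon's high-dimensional dynamics and note that isolated small eigenvalues are exceptional. Our addition is Lemma F.1, a decorrelation bound that is uniform over dimensions and spectra.

## B Additional Preliminaries

The constants $c,C$ and the parameters of $\langle h\rangle$ may change from line to line. We have $\langle(\xi_w,\dots,\xi_1,h)\rangle\le\langle(\xi_w,\dots,\xi_1,0)\rangle\langle h\rangle$. By Minkowski's inequality, every moment of the first factor is bounded uniformly in $w$. Likewise, every moment of $\langle h_k\rangle$ along (2) is bounded uniformly in $k$ and $\eta$.

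### B.1 Correctors

Let $\mathcal C$ be the class of functions $\psi(\vartheta,h)$, smooth in $\vartheta$, such that each derivative $\partial^\alpha_\vartheta\psi(\vartheta,\cdot)$ satisfies (1) locally uniformly in $\vartheta$. The inputs in (1) are drawn from the same $q_\vartheta$.

This class contains $U$ and is closed under sums and derivatives. It is also closed under products. Indeed, if $\delta\psi$ is the difference in (1) and $\chi$ obeys the growth bound, then
$$\|\chi\,\delta\psi\|_2^2\le\|\delta\psi\|_2\,\|\chi^2\delta\psi\|_2\le C\rho^w\langle h\rangle.$$

Define $P^j\psi(\vartheta,h)=\mathbb E\,\psi(\vartheta,(\xi_j,\dots,\xi_1,h))$, with $\xi_i$ i.i.d. from $q_\vartheta$.

**Lemma B.1.** For $\psi\in\mathcal C$, the limit $\bar\psi(\vartheta)=\lim_jP^j\psi(\vartheta,h)$ exists, is smooth, and does not depend on $h$. The series $\psi^\#=\sum_{j\ge1}(P^j\psi-\bar\psi)$ can be differentiated termwise, belongs to $\mathcal C$, and satisfies
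$$P(\psi+\psi^\#)-\psi^\#=\bar\psi.\tag{6}$$

*Proof.* Each ratio $\partial^\alpha q_\vartheta/q_\vartheta$ is bounded by a polynomial, locally uniformly in $\vartheta$. Hence all $\vartheta$-derivatives of the integrand defining $P^j\psi$ have locally bounded $L^1$ norms. Sobolev embedding in $\vartheta$ then gives integrable majorants, so we may differentiate under the integral:
$$\partial^\alpha P^j\psi=\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'}\mathbb E\big[\partial^{\alpha-\alpha'}\psi\cdot\Lambda_j^{\alpha'}\big],\qquad \Lambda_j^\alpha=\frac{\partial^\alpha\prod_{i\le j}q_\vartheta(\xi_i)}{\prod_{i\le j}q_\vartheta(\xi_i)}.\tag{7}$$
The product rule gives $\|\Lambda^\alpha_j\|_2\le Cj^{|\alpha|}$. By Cauchy–Schwarz and (1), for $w\ge0$ further i.i.d. inputs $\xi'_i$,
$$\big\|\partial^\alpha P^j\psi(\xi'_w,\dots,\xi'_1,h)-\partial^\alpha P^j\psi(\xi'_w,\dots,\xi'_1,0)\big\|_2\le Cj^{|\alpha|}\rho^{j+w}\langle h\rangle.\tag{8}$$

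Apply the case $w=0$ to the identity
$$P^{j+1}\psi(0)-P^j\psi(0)=\int\big[P^j\psi(\xi,0)-P^j\psi(0)\big]q_\vartheta(\xi)\,d\xi.$$
It shows that $P^j\psi(0)$ converges geometrically, with all derivatives, to a smooth limit $\bar\psi$. Using $w=0$ again gives $|\partial^\alpha(P^j\psi-\bar\psi)|\le Cj^{|\alpha|}\rho^j\langle h\rangle$. Summing this bound and (8) over $j$ proves $\psi^\#\in\mathcal C$. Shifting the summation index gives (6). ∎

Put
$$F=\bar U,\qquad H=U^\#,\qquad Q=UU^\top+UH^\top+HU^\top,\qquad B_a=(\partial_{\vartheta_a}H)U^\top,$$
where $a$ indexes the coordinates of $\vartheta$. We now identify their means at $\mu=0$.

By (1), each $\psi\in\mathcal C$ has a stationary version $\psi_k$, defined as in Definition 3.1. The limit is reached at a geometric rate, and $\mathbb E\psi_k=\bar\psi$. Since $U$ is odd and $z$ is symmetric, $F$ is odd in $\mu$. In particular, $F$ and $\partial_\Sigma F$ vanish at $\mu=0$.

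Write $\mathbb E_0$ for conditioning on the inputs up to time $0$. By (7), the stationary versions of $P^jU$, $\partial_\mu P^jU$ and $\partial_\Sigma P^jU[\Delta]$ are
$$\mathbb E_0U_j,\qquad \sum_{i=1}^j\mathbb E_0\,U_j\ell_i^\top,\qquad \sum_{i=1}^j\mathbb E_0\,U_j\zeta_i[\Delta].$$
Taking expectations in the second expression and letting $j\to\infty$ gives $\partial_\mu F=A$. Multiplying the other two by $U_0^\top$, taking expectations and summing over $j$ identifies $D$ and $K$. Thus $F(\mu,\Sigma)=A\mu+O(|\mu|^3)$, and at $\mu=0$,
$$\bar Q=D,\qquad \overline{(\partial_\Sigma H[\Delta])U^\top}=K[\Delta],\qquad \overline{(\partial_{\mu_a}H)U^\top}=0.\tag{9}$$
The last identity holds because $\partial_\mu H$ is even in the inputs and $U$ is odd. Lemma B.1 also gives the convergence and smoothness claimed after Definition 3.1.

### B.2 The one-step expansion

Let $\varepsilon=\eta\sigma\le1$ and $\vartheta(x)=(\nabla\mathcal L(x)/\sigma,\Sigma(x))$. Evaluate all functions of $\vartheta$ at $\vartheta(x)$. For $f\in C_b^3$, define
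$$\mathcal Gf=\sum_a\nabla f^\top\bar B_a\nabla\vartheta_a+\tfrac12\langle\bar Q,\nabla^2f\rangle,$$
$$f^\varepsilon(x,h)=f-\varepsilon\nabla f\cdot H+\varepsilon^2\Big(\sum_a\nabla f^\top B_a^\#\nabla\vartheta_a+\tfrac12\langle Q^\#,\nabla^2f\rangle\Big).$$

**Lemma B.2.** We have $|f^\varepsilon-f|\le C\varepsilon\|f\|_{C^2}\langle h\rangle$. Conditionally on the first $k$ steps of (2),
$$\mathbb E_kf^\varepsilon(x_{k+1},h_{k+1})-f^\varepsilon(x_k,h_k)=\big(-\varepsilon\nabla f\cdot F+\varepsilon^2\mathcal Gf\big)(x_k)+O\big(\varepsilon^3\|f\|_{C^3}\langle h_k\rangle\big).$$

*Proof.* The first claim follows from Lemma B.1. For the second, fix $h_{k+1}$ and expand the three terms of $f^\varepsilon(x_k-\varepsilon U,h_{k+1})$ around $x_k$, to orders two, one and zero. The remainders are $O(\varepsilon^3\|f\|_{C^3}\langle h_{k+1}\rangle)$.

The new input has law $q_{\vartheta(x_k)}$, so $\mathbb E_k$ acts as $P$. After subtracting $f^\varepsilon(x_k,h_k)$, the coefficient of $\varepsilon$ is $-\nabla f\cdot(P(U+H)-H)$. The coefficient of $\varepsilon^2$ is
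$$\sum_a\nabla f^\top\big(P(B_a+B_a^\#)-B_a^\#\big)\nabla\vartheta_a+\tfrac12\big\langle P(Q+Q^\#)-Q^\#,\nabla^2f\big\rangle.$$
Now apply (6). ∎

### B.3 Proof of Proposition 2.4 and positivity of $A$

Oddness and the growth bound are immediate in all three cases. A history $h$ lying $w$ steps in the past changes $m$, and also $\sqrt v$, by at most $C\rho^w\langle h\rangle$. This proves (1) for SGDM and Adam.

In the third case, take $w\ge1$. The argument $y$ of $\nabla\mathcal N$ has uniformly bounded density and first moment. The old history shifts it by a fixed vector $\delta$ with $|\delta|\le C\rho^w\langle h\rangle$.

The distributional Hessian of $\mathcal N$ is a positive semidefinite matrix measure. By the divergence theorem, its mass on a ball of radius $r$ is at most $Cr^{d-1}$. Hence, for $|\delta|\le1\le r$,
$$\mathbb E|\nabla\mathcal N(y+\delta)-\nabla\mathcal N(y)|\le C(r^d|\delta|+1/r).$$
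Take $r=|\delta|^{-1/(d+1)}$. Since $\nabla\mathcal N$ is bounded, the $L^2$ difference is at most $C|\delta|^{1/(2d+2)}$ for all $\delta$. This proves (1).

In this third case, $A$ is $\sum_ja_j$ times the integral of the Hessian measure against a positive density. It is positive definite because a norm is not affine along any line.

For Adam, $A$ is diagonal. Let $m'$ be the average of the inputs with decay $\beta_2$. Differentiating in $\mu_i$ gives
$$A_{ii}=\mathbb E\Big[\frac1{\sqrt{v_i}+\epsilon_0}-\frac{m_im_i'}{\sqrt{v_i}(\sqrt{v_i}+\epsilon_0)^2}\Big].$$
The average of $m_im_i'$ over the independent signs of the inputs is at most $v_i$, so $A_{ii}>0$. ∎

## C The Dynamics in $O(1/\eta)$ Time

*Proof of Theorem 3.2.* Here $\varepsilon=1/\sigma=\sqrt\eta$, so $\mu=\varepsilon\nabla\mathcal L$. Let $\mathcal A$ be the generator of (4). By (9) and the expansion of $F$,
$$-\varepsilon\nabla f\cdot F+\varepsilon^2\mathcal Gf=\eta\,\mathcal Af+O(\varepsilon^3\|f\|_{C^2}).$$

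The drift of (4) and the matrix $D\succeq0$ are in $C_b^\infty$. For such coefficients, even degenerate ones, the SDE is well posed. Moreover, $u(t,x)=\mathbb E[f(X_t)\mid X_0=x]$ solves $\partial_tu=\mathcal Au$ and has bounded derivatives of all orders on $[0,T]\times\mathbb R^d$ (Stroock and Varadhan, 1979, Sections 3.2 and 5.2).

Fix $n\le T/\eta$ and put $f_k=u((n-k)\eta,\cdot)$. Then $f_k-f_{k+1}=\eta\mathcal Af_{k+1}+O(\eta^2)$, and this difference has $C^2$ norm $O(\eta)$. Since $f\mapsto f^\varepsilon$ is linear, Lemma B.2 yields
$$\mathbb E\big[f^\varepsilon_{k+1}(x_{k+1},h_{k+1})-f_k^\varepsilon(x_k,h_k)\big]=O(\varepsilon^3).$$
Sum over $k<n$ and remove the corrections at the two endpoints. This gives $|\mathbb Ef(x_n)-u(n\eta,x_0)|\le C(n\varepsilon^3+\varepsilon)\le C\sqrt\eta$. ∎

## D The Dynamics in $O(1/\eta^2)$ Time

### D.1 The projection map

Now $\varepsilon=\eta$. Normalize $\mathcal L=0$ on $\Gamma$. On a small closed tubular neighborhood $O$ of $\Gamma$, the functions $\mathcal L$, $|\nabla\mathcal L|^2$ and $\operatorname{dist}(\cdot,\Gamma)^2$ are comparable. Since $F=A\nabla\mathcal L+O(|\nabla\mathcal L|^3)$, we also have $\nabla\mathcal L\cdot F\ge c\mathcal L$ there.

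We use the following result of Falconer (1983). If a smooth vector field vanishes on a smooth submanifold of codimension $M$, and its Jacobian there has $M$ eigenvalues with negative real part, then the limit map of its flow is defined and smooth near the submanifold.

On $\Gamma$, the Jacobian of $F$ is $A\nabla^2\mathcal L$. Its nonzero eigenvalues are those of $(\nabla^2\mathcal L)^{1/2}A(\nabla^2\mathcal L)^{1/2}$ on the normal space, and these $M$ eigenvalues have positive real parts. So, after shrinking $O$, the map $\Phi$ is smooth on a neighborhood of $O$, with
$$\partial\Phi\,F=0,\qquad |x-\Phi(x)|\le C\mathcal L(x)^{1/2}.$$

The same argument gives a smooth limit map $\Phi_A$ for the field $-A\nabla\mathcal L$. Along the flow of $-F$, the loss decays exponentially and $\Phi_A$ moves at speed $O(\mathcal L^{3/2})$. Hence $\Phi-\Phi_A=O(\operatorname{dist}(\cdot,\Gamma)^3)$, which proves the claim of Section 4.1.

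### D.2 Proof of Theorem 4.2

Choose $\delta>0$ with $\mathcal L>3\delta$ on $\partial O$, and set $O_\Gamma=\{x\in O:\mathcal L<\delta\}$. Let $\Psi$ be a smooth function that equals $\mathcal L$ on $\{x\in O:\mathcal L\le2\delta\}$, is at least $2\delta$ elsewhere, and is constant outside $O$. Put
$$\tau=\min\{k:\Psi(x_k)\ge2\delta\},\qquad n=\lfloor t/\varepsilon^2\rfloor.$$
Fourth moments give $\mathbb E\max_{k\le n}\langle h_k\rangle\le C\varepsilon^{-1/2}$. Therefore replacing $f^\varepsilon$ by $f$ at time $n\wedge\tau$ costs $O(\sqrt\varepsilon)$ in expectation.

**Step 1: the iterates stay near $\Gamma$.** Take $f=\Psi^p$ for an integer $p\ge2$. Before time $\tau$, we have $\nabla f\cdot F\ge pc\Psi^p$ and $|\mathcal Gf|\le C_p\Psi^{p-1}$. By Lemma B.2 and Young's inequality, the conditional increment of $f^\varepsilon$ is at most
$$-c\varepsilon\Psi(x_k)^p+C_p\varepsilon^3\langle h_k\rangle.\tag{10}$$
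Optional stopping gives
$$(2\delta)^p\,\mathbb P(\tau\le n)+c\varepsilon\,\mathbb E\sum_{k<n\wedge\tau}\Psi(x_k)^p\le\delta^p+C_p\sqrt\varepsilon.$$
Letting $\varepsilon\to0$ and then $p\to\infty$ shows that $\mathbb P(\tau\le n)\to0$. The case $p=2$ and Hölder's inequality give
$$\varepsilon^2\,\mathbb E\sum_{k<n\wedge\tau}\Psi(x_k)^{1/2}\le C\varepsilon^{1/4}.$$

**Step 2: the last iterate approaches $\Gamma$.** For $p=2$ and $k<\tau$, (10) implies
$$\mathbb E_kf^\varepsilon(x_{k+1},h_{k+1})\le(1-c\varepsilon)f^\varepsilon(x_k,h_k)+C\varepsilon^2\langle h_k\rangle.$$
Optional stopping for $(1-c\varepsilon)^{n-k}f^\varepsilon(x_k,h_k)$ yields
$$\mathbb E[\Psi(x_n)^2;\tau>n]\le C(1-c\varepsilon)^n+C\sqrt\varepsilon\to0.$$
Thus $x_n-\Phi(x_n)\to0$ in probability.

**Step 3: the projection follows (5).** By (9), the generator of (5) is $f\mapsto\mathcal G(f\circ\Phi)|_\Gamma$. This is a diffusion operator with smooth coefficients on the compact manifold $\Gamma$. For smooth $f$, let $u$ be the smooth solution of its backward equation with $u(0,\cdot)=f$.

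Set $f_k=u((n-k)\varepsilon^2,\Phi(\cdot))$ on $O$, and extend it with a fixed cutoff. Then $\nabla f_k\cdot F=0$ on $O$. As in Appendix C, for $k<\tau$ the conditional increment of $f_k^\varepsilon(x_k,h_k)$ equals
$$\varepsilon^2\big[\mathcal Gf_{k+1}(x_k)-\mathcal Gf_{k+1}(\Phi(x_k))\big]+O(\varepsilon^3\langle h_k\rangle).$$
The bracket is $O(\Psi(x_k)^{1/2})$. Summing up to $n\wedge\tau$ and using Step 1 gives
$$\mathbb E[f(\Phi(x_n));\tau>n]\to u(t,\Phi(x_0))=\mathbb Ef(X_t).$$
Together with Step 2, this proves the theorem. ∎

## E The Classification

### E.1 Necessity in Theorem 5.1

The covariance of $n^{-1/2}\sum_{k=1}^n(U_k,\ell_k)$ converges to
$$\begin{pmatrix}D&A\\A^\top&J\end{pmatrix}.$$
This matrix is therefore positive semidefinite, and its Schur complement gives $D\succeq AJ^{-1}A^\top$.

If $U$ is momentum-free, it is odd in its newest input alone. For $j\ge1$, replacing $\xi_j$ by $-\xi_j$ then negates $U_j$ and preserves $U_0$ and every $\zeta_i$. So each term of $K$ vanishes.

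Both conditions are preserved under uniform limits.

### E.2 Sufficiency in Theorem 5.1

Fix a continuous target $(A_*,K_*,D_*)$ that satisfies the inequality. After adding an arbitrarily small multiple of $I$, we may assume that $D_*$ is invertible.

**Step 1: known covariance.** The odd polynomials form an infinite-dimensional subspace of $L^2(e^{-V})$. So there is an odd polynomial map $\pi:\mathbb R^d\to\mathbb R^d$ with $\mathbb E\pi(z)\pi(z)^\top=I$ and $\mathbb E\pi(z)\nabla V(z)^\top=0$.

Given $\Sigma_0\in\mathcal S$, evaluate $A_*,K_*,D_*,J$ and $\ell$ at $\Sigma_0$, and put
$$u(\xi)=A_*J^{-1}\ell(\xi)+(D_*-A_*J^{-1}A_*^\top)^{1/2}\,\pi(\Sigma_0^{-1/2}\xi),$$
$$U_k^{\Sigma_0}=u(\xi_k)+K_*[\xi_k\xi_k^\top-\Sigma_0]\,D_*^{-1}p_k,\qquad p_k=\frac1w\sum_{i=1}^wu(\xi_{k-i}).$$

Suppose the true covariance is $\Sigma_0$. Since $\ell(\xi)=\Sigma_0^{-1/2}\nabla V(\Sigma_0^{-1/2}\xi)$, we have $\mathbb Eu\ell^\top=A_*$ and $\mathbb Euu^\top=D_*$. The updates $U_k=U_k^{\Sigma_0}$ are martingale differences. The vector $p_k$ is centered and independent of $\xi_k$, with covariance $D_*/w$. Hence only the terms $j=0$ contribute to $A$ and $D$, and
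$$A=A_*,\qquad D=D_*+O(1/w)$$
uniformly in $\Sigma_0$.

In $K$, the martingale property removes the terms with $i<j$. For $i=j$, parity gives $\mathbb E\,u\,\zeta[\Delta]=0$. Differentiating $\mathbb E\xi\xi^\top=\Sigma$ gives $\mathbb E(\xi\xi^\top-\Sigma_0)\zeta[\Delta]=\Delta$. Therefore
$$K[\Delta]=K_*[\Delta]\,D_*^{-1}\sum_{j\ge1}\mathbb E\,p_jU_0^\top.$$
Now $\mathbb E\,u(\xi_i)U_0^\top$ equals $D_*$ for $i=0$ and vanishes otherwise. The sum thus consists of $w$ terms equal to $D_*/w$, and $K=K_*$.

**Step 2: estimating the covariance.** Let $\hat\Sigma_k$ be the projection of $\frac1{w'}\sum_{i=1}^{w'}\xi_{k-i}\xi_{k-i}^\top$ onto the convex set $\mathcal S$. Define $\tilde U_k=U_k^{\hat\Sigma_k}$. This is an odd function of finitely many inputs with polynomial growth, so it is an optimizer. It is momentum-free when $K_*=0$.

For $j>w$, negate all of $\xi_{j-w},\dots,\xi_j$. This preserves $\hat\Sigma_j$, $\tilde U_0$, $\ell_0$ and every $\zeta_i$, and it negates $\tilde U_j$. So all terms with $|j|>w$ in Definition 3.1 vanish, however large $w'$ is.

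Finitely many terms remain. Write $\xi_i=\Sigma^{1/2}z_i$. As $w'\to\infty$, the law of large numbers gives $\sup_{\Sigma\in\mathcal S}|\hat\Sigma_k-\Sigma|\to0$ almost surely. The update $U_k^{\Sigma_0}$ is jointly continuous in $\Sigma_0$ and the inputs, and it is bounded by a fixed polynomial in $z_{k-w},\dots,z_k$. By dominated convergence, the remaining terms tend to those of Step 1, uniformly on $\mathcal S$. Choosing $w$ large, and then $w'$ large, completes the proof. ∎

### E.3 Proof of Corollary 5.2

Let $X$ have generator $\mathcal A$ with $C_b^\infty$ coefficients, and let $u$ solve its backward equation with data $f$. For another limit $X'$ with generator $\mathcal A'$, Itô's formula gives
$$\mathbb Ef(X'_t)-\mathbb Ef(X_t)=\int_0^t\mathbb E\big[(\mathcal A'-\mathcal A)u(t-s,X'_s)\big]ds.$$
Uniform convergence of the drift and of $D$ therefore implies convergence of the limits.

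For part 1, approximate $(A,0,D)$ and note that $b=0$ when $\Sigma$ is constant. For part 2, approximate
$$A=I,\qquad D=\Sigma,\qquad K[\Delta]=-\langle\nabla\mathcal R,\Delta\rangle I.$$
This triple satisfies the inequality because the triple of SGD does. Its noise drift is $-\nabla(\mathcal R\circ\Sigma)$. ∎

## F Adam, Signum and Muon

### F.1 Proof of Proposition 5.3

For Adam, let the inputs after time $0$ have covariance $\Sigma'$. Negating one of them preserves $v_j$, so their contributions to the numerator average to zero. Thus
$$\mathbb E_0U_{j,i}=\beta^jm_{0,i}\,G_j(v_{0,i},\Sigma'_{ii}),\qquad G_j(v,a)=\mathbb E\Big(\sqrt{\beta_2^jv+aY_j}+\epsilon_0\Big)^{-1},$$
where $Y_j>0$ is a weighted sum of squared standard Gaussians. Differentiating in $\Sigma'$ gives $K[\Delta]_{il}=-\gamma_{il}\Delta_{ii}$, with
$$\gamma_{il}=-\sum_{j\ge1}\beta^j\,\mathbb E\big[m_{0,i}U_{0,l}\,\partial_aG_j(v_{0,i},\Sigma_{ii})\big].$$
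Since $\partial_aG_j<0$ and $m_{0,i}U_{0,i}>0$ almost surely, we get $\gamma_{ii}>0$. For diagonal $\Sigma$, the coordinates are independent and $U_{0,l}$ is centered, so $\gamma_{il}=0$ for $l\ne i$.

For Signum, the coordinates are independent. The formula for $A$ follows because each stationary buffer has law $N(\mu_i,\nu s_i^2)$. The Gaussian arcsine identity gives (3), and summing it at $s'=s$ gives $D_\beta$. The derivative of (3) in $\log s'$ at $s'=s$ is $-\frac2\pi\beta^j\sqrt{1-\beta^{2j}}$, which gives $\gamma_\beta$.

As $\beta\to1$, Riemann sums give $\gamma_\beta\log(1/\beta)\to\frac12$ and $D_\beta\log(1/\beta)\to2\ln2$. This is the limit quoted in Section 5.2. ∎

### F.2 Proof of Theorem 5.4

Constants in this subsection are universal. Fix $i$. The polar factor is scale invariant, so take $s_i=1$. Let $z$ be row $i$ of $Z$, and let the unit vector $u(Z)$ be row $i$ of the polar factor of $SZ$. Define
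$$a=\mathbb E\,u\cdot z,\qquad \phi(r)=\mathbb E\,u(Z)\cdot u(Z'),$$
where $Z,Z'$ are jointly Gaussian with entrywise correlation $r$.

The polar factor commutes with sign changes of rows and with rotations on the right. Hence $A$ and $D$ act on each row as scalars.

The stationary buffer at time $j$ is $\sqrt\nu\,SZ_j$, with $Z_j$ standard Gaussian. The matrix $Z_j$ has correlation $\beta^j$ with $Z_0$, and correlation $\sqrt{1-\beta^2}\,\beta^j$ with the input at time $0$. The two scalars for row $i$ are therefore $a/(N\sqrt\nu)$ and $(1+2\sum_{j\ge1}\phi(\beta^j))/N$. It follows that
$$I_i(0)=\frac N{a^2},\qquad I_i(\beta)=\nu I_i(0)\Big(1+2\sum_{j\ge1}\phi(\beta^j)\Big).\tag{11}$$
Cauchy–Schwarz gives $a^2\le N$, so $I_i(0)\ge1$.

The key estimate says that a row with little linear response must decorrelate quickly.

**Lemma F.1.** We have $a\ge c\sqrt{N-n+1}$. For $0\le r<1$,
$$\phi(r)\le\frac{Ca^2}{N(1-r)}.$$

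*Proof of the bounds in Theorem 5.4.* By the Hermite expansion, $\phi$ is a power series with nonnegative coefficients, $\phi(0)=0$ and $\phi(1)=1$. The lower bound follows from (11).

For $\beta>0$, monotonicity of $\phi$ and the inequality $2\nu\le\log(1/\beta)$ give
$$I_i(\beta)\le\nu I_i(0)+I_i(0)\int_0^1\frac{\phi(r)}r\,dr.$$
By Lemma F.1, $I_i(0)\phi(r)\le\min\{I_i(0),C/(1-r)\}$. Also $\phi(r)/r\le2\phi(1/2)$ for $r\le1/2$. So the last term is at most $C(1+\log I_i(0))$. The upper bound on $I_i(0)$ is the first claim of the lemma. ∎

To prove the lemma, let $G=S_-Z_-$ consist of the other $p=n-1$ rows of $SZ$. For $\tau>0$, set
$$R=\tau^2(G^\top G+\tau^2I)^{-1},\qquad X=z^\top Rz,\qquad \kappa(\tau)=\mathbb E\operatorname{tr}R.$$
The polar factor of a matrix $B$ is $\frac2\pi\int_0^\infty B(B^\top B+\tau^2I)^{-1}d\tau$. The Sherman–Morrison formula therefore gives
$$u=\frac2\pi\int_0^\infty\frac{Rz}{\tau^2+X}\,d\tau,\qquad a=\frac2\pi\int_0^\infty\mathbb E\frac X{\tau^2+X}\,d\tau.\tag{12}$$

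This also proves the limit in Theorem 5.4. If $n=N$ and the other scales tend to infinity, then $R\to ee^\top$, where $e$ is a unit vector spanning the kernel of $Z_-$. Since $X\le|z|^2$, dominated convergence gives $a\to\mathbb E|e\cdot z|=\sqrt{2/\pi}$. Hence $I_i(0)\to\pi n/2$.

Write $Z=\sqrt r\,Y+\sqrt{1-r}\,Y'$ with independent standard Gaussian matrices $Y,Y'$. Then $\phi(r)=\mathbb E\,|\mathbb E[u\mid Y]|^2$.

**Lemma F.2.** For every $\tau>0$:

1. $\mathbb E(\operatorname{tr}R)^2\le C\kappa^2$ and $\mathbb E(\operatorname{tr}R)^{-1}\le C/\kappa$.
2. $\|\mathbb E[R\mid Y]\|_{\rm op}\le\psi/(1-r)$, where $\psi$ depends only on the rows of $Y$ other than $i$, and $\mathbb E\psi^2\le C\kappa^2/N^2$.

*Proof.* For $n=1$ we have $R=I$, and the claims hold with $\psi=1$. Let $n\ge2$.

Append an independent standard Gaussian column $z'$ to $Z_-$. Let $R^+$ be the matrix of size $N+1$ defined like $R$ from the enlarged matrix. Let $\Omega=Z_-Z_-^\top+z'z'^\top$ and $T=S_-\Omega S_-/\tau^2$. Then
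$$\operatorname{tr}R^+=N+1-p+\operatorname{tr}(I+T)^{-1}.$$
Eigenvalue interlacing and $\operatorname{tr}R\ge N-p\ge1$ give
$$\operatorname{tr}R\le\operatorname{tr}R^+\le\operatorname{tr}R+1\le2\operatorname{tr}R.$$

*Part 1.* The Brascamp–Lieb inequality (1976) states that, under a density $e^{-\Upsilon}$ on a convex domain with $\nabla^2\Upsilon\succ0$, one has $\operatorname{Var}f\le\mathbb E\langle\nabla f,(\nabla^2\Upsilon)^{-1}\nabla f\rangle$.

The Wishart matrix $\Omega$ has density proportional to $(\det\Omega)^{(N-p)/2}e^{-\operatorname{tr}\Omega/2}$. The inverse Hessian of its potential is $\Delta\mapsto\frac2{N-p}\Omega\Delta\Omega$. The gradient of $\operatorname{tr}R^+$ in $\Omega$ is $-\tau^{-2}S_-(I+T)^{-2}S_-$. Hence
$$\operatorname{Var}(\operatorname{tr}R^+)\le2\,\mathbb E\operatorname{tr}\big[T^2(I+T)^{-4}\big]\le2\,\mathbb E\operatorname{tr}R^+\le4\kappa.$$
Since $\kappa\ge1$, this gives $\mathbb E(\operatorname{tr}R^+)^2\le C\kappa^2$. Chebyshev's inequality gives $\mathbb P(\operatorname{tr}R^+<\kappa/2)\le C/\kappa$. Together with $\operatorname{tr}R\ge\max\{1,\operatorname{tr}R^+/2\}$, these prove part 1.

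*Part 2.* Fix $Y$ and a unit vector $v$. Put $g=Gv$ and $G_\perp=G(I-vv^\top)$. The Schur complement formula gives
$$v^\top Rv=\big(1+g^\top(G_\perp G_\perp^\top+\tau^2I)^{-1}g\big)^{-1}.$$
Given $Y$, the vector $g$ is independent of $G_\perp$ and is Gaussian with covariance $(1-r)S_-^2$.

As a function of $g$, the right side has symmetric convex superlevel sets. By Anderson's inequality (1955), translating a centered Gaussian cannot increase the probability of such a set. We may therefore replace $g$ by $\sqrt{1-r}\,g'$, where $g'=S_-z'$, to obtain an upper bound. Since $G_\perp G_\perp^\top\preceq GG^\top$,
$$\mathbb E[v^\top Rv\mid Y]\le\frac1{1-r}\,\mathbb E\Big[\big(1+g'^\top(GG^\top+\tau^2I)^{-1}g'\big)^{-1}\,\Big|\,Y\Big].$$
The last expectation is $\psi:=\mathbb E[R^+_{N+1,N+1}\mid Y]$. It depends neither on $v$ nor on row $i$ of $Y$. The law of $R^+$ is invariant under orthogonal conjugation, so
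$$\mathbb E\psi^2\le\mathbb E(R^+_{N+1,N+1})^2\le\frac{3\,\mathbb E(\operatorname{tr}R^+)^2}{(N+1)^2}\le\frac{C\kappa^2}{N^2}.\qquad∎$$

*Proof of Lemma F.1.* The function $\kappa$ is continuous and nondecreasing, with values in $[N-n+1,N]$. The ratio $\kappa/\tau^2$ is decreasing. Let $\tau_*$ solve $\kappa(\tau_*)=\tau_*^2$, and put
$$\Theta=\tau_*+\int_{\tau_*}^\infty\frac{\kappa(\tau)}{\tau^2}\,d\tau.$$
We bound $a$ from below and $\phi$ from above in terms of $\Theta$.

We have $\mathbb EX=\kappa$ and $\mathbb EX^2\le3\,\mathbb E(\operatorname{tr}R)^2\le C\kappa^2$. By Cauchy–Schwarz,
$$\mathbb E\frac X{\tau^2+X}\ge\frac{(\mathbb EX)^2}{\mathbb E[X(\tau^2+X)]}\ge\frac\kappa{\tau^2+C\kappa}.$$
Thus (12) gives $a\ge c\Theta\ge c\sqrt{N-n+1}$.

For the upper bound, $|v^\top Rz|^2\le(v^\top Rv)X$ for every $v$. Conditional Cauchy–Schwarz and Lemma F.2 give
$$\mathbb E\Big|\mathbb E\Big[\frac{Rz}{\tau^2+X}\,\Big|\,Y\Big]\Big|^2\le\frac1{1-r}\,\mathbb E\Big[\frac{\psi X}{(\tau^2+X)^2}\Big].\tag{13}$$

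The vector $z$ is independent of $(\psi,R)$. The average of $X/(\tau^2+X)^2$ over $z$ is at most $\operatorname{tr}R/\tau^4$. Since $\det(I+2tR)\ge2t\operatorname{tr}R$, it is also at most
$$\mathbb E_z\frac1{\tau^2+X}=\int_0^\infty\frac{e^{-t\tau^2}}{\sqrt{\det(I+2tR)}}\,dt\le\frac C{\tau\sqrt{\operatorname{tr}R}}.$$
By Cauchy–Schwarz and Lemma F.2, the right side of (13) is therefore at most
$$\frac C{N(1-r)}\min\Big\{\frac{\kappa^2}{\tau^4},\ \frac{\sqrt\kappa}\tau\Big\}.$$

Apply Minkowski's inequality to (12), and use $\kappa\le\tau_*^2$ for $\tau\le\tau_*$:
$$\sqrt{\phi(r)}\le\frac C{\sqrt{N(1-r)}}\Big(\int_0^{\tau_*}\sqrt{\frac{\tau_*}{\tau}}\,d\tau+\int_{\tau_*}^\infty\frac\kappa{\tau^2}\,d\tau\Big)\le\frac{C\Theta}{\sqrt{N(1-r)}}.$$
Since $\Theta\le Ca$, the lemma follows. ∎
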